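\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\spo}{\mathsf{spo}}
\newcommand{\wpo}{\mathsf{wpo}}
\newcommand{\gwpo}{\mathsf{gwpo}}
\newcommand{\DP}{\mathsf{DP}}
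\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\desc}{\mathrm{desc}}
\newcommand{\hgt}{\mathrm{ht}}

\title{Bounding the Cost of Simulating\\ Generalized Weighted Path Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a ten-rule rewrite system that is oriented by a generalized
weighted path order (GWPO) with a linear interpretation, but has no
dependency pair proof by weighted path orders (WPOs) over totally ordered
algebras, matrix interpretations, or arctic interpretations. This holds even
with dependency graphs, usable rules, the subterm criterion, rule removal by
such WPOs, narrowing, instantiation, and semantic labeling with finite
quasi-models. More generally, simulating linear GWPOs by WPOs in this
framework requires non-total algebras whose descending sequences have no
common multiply recursive bound. The lower bound is tight: for every finite
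system oriented by a GWPO with multiply recursive interpretations on $\bN$,
one WPO over a multiply recursive algebra on pairs of natural numbers
suffices.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Weighted path orders (WPOs)~\cite{YKS15} compare terms first by an algebra
and then by a precedence. As reduction orders they need simple algebras, and
so they handle only simply terminating term rewrite systems (TRSs). Two ways
around this restriction are known. One is to turn WPOs into reduction pairs
for the dependency pair method~\cite{AG00} by means of partial
statuses~\cite[Section~4]{YKS15}. The other is to view WPOs as monotonic
semantic path orders~\cite{BFR00}, which led Saito and Hirokawa to
\emph{generalized weighted path orders} (GWPOs)~\cite{SH23a,SH23b}.
In~\cite[Section~5]{SH23a} they remark, without proof, that the first way
subsumes the second: a TRS oriented by a GWPO also has a dependency pair proof
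with a WPO.

The remark does not specify the algebra of the WPO. If arbitrary algebras are
allowed, every terminating TRS has such a proof, because the terms themselves
can serve as the carrier. The question is therefore which algebras are needed.
The separations that we know of concern a single WPO with a linear
interpretation, see \cite[Example~12]{SH26a} and
\cite[Proposition~A.1]{SH26b}. They do not exclude proofs that use other
interpretations or several steps of the dependency pair framework. Indeed,
it is reported in~\cite{SH26a} that existing provers solve all benchmark
problems solved by the generalized orders, and it is left open whether these
orders can solve anything new.

In this note, we give matching lower and upper bounds on the algebras needed.
The lower bound is for the framework of Definition~\ref{def:proof}, which
allows any combination of the techniques listed in the abstract. For each
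$k \geqslant 2$ we construct a TRS $\cR_k$ with $k+8$ rules that is oriented
by a GWPO whose interpretations are both linear and max/plus in the sense
of~\cite{SH23a}. Every proof of $\cR_k$ by WPOs uses an algebra that is not
total and, at the same time, has descending sequences as long as the $k$-ary
Ackermann function (Theorem~\ref{thm:lower}). The first condition rules out
all weakly monotone interpretations on $\bN$ and on the ordinals. The second
rules out matrix and arctic interpretations of every dimension, and their
lexicographic products. So the remark fails for both classes of algebras
implemented in~\cite{SH23a}. On the other hand, for GWPOs with multiply
recursive interpretations on $\bN$, it holds with a two-dimensional multiply
recursive algebra (Theorem~\ref{thm:upper}).

Two of our ingredients are old. Total orders are defeated by making two terms
decrease in opposite directions, as in the well-known TRS
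$\{\m{f}(\m{a}) \to \m{f}(\m{b}),\ \m{g}(\m{b}) \to \m{g}(\m{a})\}$;
see~\cite{FZ96} for total termination and~\cite{GAO02} for related examples
with dependency pairs. Slowly growing interpretations are defeated by long
derivations~\cite{HL89}. Neither is an obstacle by itself here. The dependency
graph of that TRS has no cycle, and the dependency pair framework handles all
$k$-ary Ackermann functions~\cite{MS11}. We combine the two so that a WPO must
leave a certain decrease to its algebra, and so that no step of the framework
can take the combination apart.

Section~\ref{sec:preliminaries} fixes the orders and the framework.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} proves
the upper bound and treats the opposite simulation.
Section~\ref{sec:future} lists what is not covered. Throughout, the name GWPO
has its meaning from~\cite{SH23a}; in~\cite{SH26a,SH26b} it denotes a larger
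class.

\section{Path Orders and Dependency Pairs}
\label{sec:preliminaries}

All signatures and TRSs are finite. The size $|t|$ of a term is its number of
occurrences of symbols and variables. An \emph{algebra} $\cA$ consists of a
non-empty carrier, operations $f_\cA$, a quasi-order $\geqslant$, and a
well-founded strict order $>$. We always require ${>} \subseteq {\geqslant}$,
${\geqslant} \cdot {>} \cdot {\geqslant} \subseteq {>}$, and that all operations
are weakly monotone, that is, preserve $\geqslant$. The algebra is
\emph{total} if any two elements are comparable by $\geqslant$. The relation
$s \geqslant_\cA t$ (respectively $s >_\cA t$) means that the corresponding
inequality between values holds under every assignment. Both relations are
closed under substitutions, and $\geqslant_\cA$ is closed under contexts.
A \emph{precedence} is a quasi-order $\succsim$ on the signature $\cF$, with
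strict part $\succ$. Each $f \in \cF$ has a marked copy
$f^\sharp \in \cF^\sharp$, and $t^\sharp$ is the non-variable term $t$ with its
root marked.

\begin{definition}[\cite{SH23a}]
\label{def:gwpo}
Fix an algebra $\cA$ for $\cF \cup \cF^\sharp$ and a precedence on $\cF$. For
terms $s$ and $t$ with roots $f$ and $g$, let $s \sqsupseteq t$ hold if
$s^\sharp >_\cA t^\sharp$, or if $s^\sharp \geqslant_\cA t^\sharp$ and
$f \succsim g$. Replacing $\succsim$ by $\succ$ defines $s \sqsupset t$.
For $s = f(s_1,\dots,s_m)$ we have $s >_\spo t$ in the following cases:
\begin{enumerate}
\item $s_i = t$ or $s_i >_\spo t$ for some $i$;
\item $t = g(t_1,\dots,t_n)$, $s >_\spo t_j$ for all $j$, and either
  \begin{enumerate}
  \item $s \sqsupset t$, or
  \item $s \sqsupseteq t$ and $(s_1,\dots,s_m) >_\spo^\lex (t_1,\dots,t_n)$.
  \end{enumerate}
\end{enumerate}
The \emph{GWPO} $>_\gwpo$ is the intersection of $\geqslant_\cA$ and $>_\spo$.
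\end{definition}

In case 2(b) the lists are compared at the first position where they differ,
and a proper prefix is smaller. The relation $>_\spo$ is a strict order with
the subterm property, and $>_\gwpo$ is a reduction order, see \cite{SH23a} and
\cite[Theorems~3.3 and~3.7]{SH26b}.

A \emph{reduction pair} $({\gtrsim},{\gg})$ consists of a quasi-order on terms
closed under contexts and substitutions, and a well-founded strict order
closed under substitutions, such that ${\gg} \subseteq {\gtrsim}$ and
${\gtrsim} \cdot {\gg} \cdot {\gtrsim} \subseteq {\gg}$. A \emph{partial status}
$\pi$ assigns a list of distinct argument positions to each symbol. We write
$\pi(s)$ for the list of arguments of $s$ selected by its root.

\begin{definition}[\cite{YKS15}]
\label{def:wpo}
Fix a precedence, a partial status $\pi$, and an algebra $\cA$ with
$f_\cA(a_1,\dots,a_n) \geqslant a_i$ for all $f$ and $i \in \pi(f)$. We have
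$s >_\wpo t$ in the following cases:
\begin{enumerate}
\item $s >_\cA t$;
\item $s = f(s_1,\dots,s_m) \geqslant_\cA t$ and either
  \begin{enumerate}
  \item $s_i \gtrsim_\wpo t$ for some $i \in \pi(f)$, or
  \item $t = g(t_1,\dots,t_n)$, $s >_\wpo t_j$ for all $j \in \pi(g)$, and
  either $f \succ g$, or $f \succsim g$ and $\pi(s) >_\wpo^\lex \pi(t)$.
  \end{enumerate}
\end{enumerate}
The relation $\gtrsim_\wpo$ is defined by the same cases with
$\gtrsim_\wpo^\lex$ in place of $>_\wpo^\lex$, together with
$x \gtrsim_\wpo x$ for variables $x$. Here
$({\gtrsim_\wpo^\lex},{>_\wpo^\lex})$ is the lexicographic extension of the pair
$({\gtrsim_\wpo},{>_\wpo})$, which we call a \emph{WPO over $\cA$}.
\end{definition}

Every WPO is a reduction pair~\cite[Section~4]{YKS15}. Our lower bound uses
only two further properties of WPOs.

\begin{definition}
An algebra $\cA$ \emph{guides} a reduction pair $({\gtrsim},{\gg})$ if
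\begin{enumerate}
\item[(G1)] $s \gtrsim t$ implies $s \geqslant_\cA t$, and
\item[(G2)] for every context $C = f(\dots,\Box,\dots)$ of depth one,
$C[s] \gg C[t]$ implies $C[s] >_\cA C[t]$ or $s \gg t$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:guide}
An algebra $\cA$ guides $({\geqslant_\cA},{>_\cA})$ and every WPO over $\cA$.
\end{lemma}
\begin{proof}
Only (G2) for WPOs is not immediate. Let
$u = f(u_1,\dots,u_n) >_\wpo f(u'_1,\dots,u'_n) = u'$ with $u_j = u'_j$ for all
$j \neq i$, and suppose that $u >_\cA u'$ fails. In case 2(a) we have
$u_j \gtrsim_\wpo u' >_\wpo u'_j$ for some $j \in \pi(f)$. In case 2(b) two
lists of equal length are compared, as $f \succ f$ is false. In both cases
$u_j >_\wpo u'_j$ for some $j$, and irreflexivity gives $j = i$.
\end{proof}

Next we say what counts as a proof. A \emph{problem} is a TRS $\cR$ or a pair
$(\cP,\cR)$ of TRSs. The empty TRS and the problems $(\varnothing,\cR)$ are
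\emph{trivial}. The set $\DP(\cR)$ consists of all
$\ell^\sharp \to t^\sharp$ such that $\ell \to r \in \cR$ and $t$ is a subterm
of $r$ whose root is the root of a left-hand side of $\cR$. The set
$\cU(\cP,\cR)$ of \emph{usable rules} is the least $\cU \subseteq \cR$ that
contains a rule $\ell \to r$ of $\cR$ whenever the root of $\ell$ occurs in a
right-hand side of $\cP \cup \cU$. A reduction pair \emph{ignores} the $i$-th
argument of $f$ if
$f(x_1,\dots,x_i,\dots,x_n) \gtrsim f(x_1,\dots,y,\dots,x_n)$ for distinct
variables. The smaller set $\cU_\gtrsim(\cP,\cR)$ is defined like
$\cU(\cP,\cR)$, except that occurrences inside ignored arguments do not count.
This accounts for usable rules with respect to argument filterings.

\begin{definition}
\label{def:proof}
A \emph{proof} of a TRS is a finite tree of problems with that TRS at the root,
in which the children of each non-trivial node result from one of the
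following steps~\cite{AG00,GTSF06,HM07,Z95}.
\begin{enumerate}
\item \emph{Dependency pairs.} Replace $\cR$ by $(\DP(\cR),\cR)$.
\item \emph{Dependency graph.} Take a graph on $\cP$ that has an edge from
$s \to t$ to $s' \to t'$ whenever an instance of $t$ reduces in $\cR$ to an
instance of $s'$. Return $(\cP',\cR)$ for each strongly connected component
$\cP'$ that contains an edge.
\item \emph{Subterm criterion.} Project each root symbol of $\cP$ to one
argument. If every right-hand side becomes a subterm of its left-hand side,
delete the pairs where it becomes a proper subterm.
\item \emph{Usable rules.} Replace $(\cP,\cR)$ by $(\cP,\cU(\cP,\cR))$.
\item \emph{Transformations.} Narrowing replaces a pair with a linear
right-hand side by its narrowings. Instantiation replaces $s \to t$ by its
instances under the most general unifiers of $s$ with the capped right-hand
sides of $\cP$, renamed apart. Capping replaces by fresh variables at least
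those arguments whose root is the root of a left-hand side of $\cR$. Forward
instantiation is the same with left- and right-hand sides exchanged.
\item \emph{Reduction pair.} If
$\cP \cup \cU_\gtrsim(\cP,\cR) \subseteq {\gtrsim}$, delete the pairs in $\gg$
from $\cP$.
\item \emph{Rule removal.} If $\gg$ is closed under contexts and all rules and
pairs of the problem are in $\gtrsim$, delete those in $\gg$.
\item \emph{Semantic labeling.} Take a quasi-model $\cM$ of $\cR$, that is,
weakly monotone operations on a partially ordered set with
$\cR \subseteq {\geqslant_\cM}$, and assume that $\cM$ has a maximal element.
Replace each rule and pair by its labeled versions under all assignments.
The label of an occurrence of $f$ is a function of $f$ and the values of its
arguments, and ranges over a finite set. Rules that decrease labels may be
added.
\end{enumerate}
Steps 7 and 8 apply to both kinds of problems.
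\end{definition}

We have dropped side conditions that are needed only for soundness, for
instance in steps 4 and~6. This makes the lower bound stronger. Step~8
includes all finite quasi-models, and also all models, whose order is equality.

\section{Separating GWPOs from WPOs}
\label{sec:lower}

Fix $k \geqslant 2$. Let $\m{ack}$ be a $k$-ary symbol, let $\vec{x}$ stand for
$x_1,\dots,x_{k-2}$, and let $\cE_k$ consist of the following rules, the last
one for each $1 \leqslant j \leqslant k-2$:
\begin{align*}
\m{ack}(z,\dots,z,y) &\to \m{s}(y) \\
\m{ack}(\vec{x},\m{s}(x),z) &\to \m{ack}(\vec{x},x,\m{s}(z)) \\
\m{ack}(\vec{x},\m{s}(x),\m{s}(y)) &\to
  \m{ack}(\vec{x},x,\m{ack}(\vec{x},\m{s}(x),y)) \\
\m{ack}(x_1,\dots,x_{j-1},\m{s}(x),\underbrace{z,\dots,z}_{k-1-j},y) &\to
  \m{ack}(x_1,\dots,x_{j-1},x,y,\underbrace{z,\dots,z}_{k-2-j},y)
\end{align*}
When the variable $z$ is read as $0$ and $\m{s}$ as the successor, these are the
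defining equations of the $k$-ary Ackermann function $\Ack_k$. The function
$\Ack_2(n,n)$ has no primitive recursive bound, and every multiply recursive
function of $n$ is eventually below $\Ack_k(n,\dots,n)$ for some $k$, see
\cite{R84} and \cite[Proposition~2.5]{MS11}. We use a version that emits an
$\m{s}$ in every step:
\[
\cQ_k = \{\, \ell \to \m{s}(r) \mid \ell \to r \in \cE_k \,\} \cup
\{\, \m{ack}(\vec{x},x,\m{s}(y)) \to \m{s}(\m{ack}(\vec{x},x,y)) \,\}
\]

\begin{definition}
For a term $u$ put $a_u = \m{p}(u,\m{i}(u))$ and $b_u = \m{p}(\m{i}(u),u)$.
The TRS $\cR_k$ consists of $\cQ_k$ and the six rules
\begin{align}
\m{h}(\m{f}(v,w,\m{p}(\m{i}(z),y))) &\to \m{h}(\m{f}(v,w,a_z)) \label{r1}\\
\m{f}(a_z,w,a_z) &\to \m{f}(b_z,w,b_z) \label{r2}\\
\m{f}(b_z,\m{d}(z,\m{s}(y)),b_z) &\to \m{f}(a_z,\m{d}(z,y),b_z) \label{r3}\\
\m{d}(\m{i}(z),y) &\to \m{d}(z,\m{ack}(y,\dots,y)) \label{r4}\\
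\m{i}(z) &\to z \label{r5}\\
\m{s}(z) &\to z \label{r6}
\end{align}
\end{definition}

\begin{example}
\label{ex:round}
With $t = \m{d}(z,\m{s}(y))$, the first three rules give
\[
\m{h}(\m{f}(a_z,t,b_z)) \to \m{h}(\m{f}(a_z,t,a_z)) \to
\m{h}(\m{f}(b_z,t,b_z)) \to \m{h}(\m{f}(a_z,\m{d}(z,y),b_z)).
\]
This round turns $b_z$ into $a_z$, turns $a_z$ into $b_z$, and consumes one
$\m{s}$. The remaining features protect the round. Rule~\eqref{r4} keeps
$\cQ_k$ usable, rules \eqref{r5} and \eqref{r6} counter semantic labeling, and
the erased variable $y$ in \eqref{r1} counters rule removal.
\end{example}

\begin{proposition}
\label{prop:oriented}
The TRS $\cR_k$ is oriented by the GWPO induced by a precedence with
$\m{ack} \succ \m{s}$ and the algebra $\cA$ on $\bN$ with
\begin{gather*}
\m{i}_\cA(x) = x+1 \qquad \m{s}_\cA(x) = x \qquad \m{p}_\cA(x,y) = y \qquad
\m{ack}_\cA(x_1,\dots,x_k) = x_k \\
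\m{f}^\sharp_\cA(x,y,z) = x \qquad \m{d}^\sharp_\cA(x,y) = x+2
\end{gather*}
in which all other symbols, marked or not, are interpreted as $0$.
\end{proposition}
\begin{proof}
Both sides of each rule have the same value, except for \eqref{r5}, where the
value decreases. So $\cR_k \subseteq {\geqslant_\cA}$. To check
$\cR_k \subseteq {>_\spo}$, call the value of $t^\sharp$ the \emph{weight} of
$t$. Note that $a_z$ and $b_z$ have values $z+1$ and $z$, but weight $0$.

For \eqref{r1}, case 2(b) gives
$\m{p}(\m{i}(z),y) >_\spo \m{p}(z,\m{i}(z))$. Both $\m{f}$-terms have weight
$v$ and both $\m{h}$-terms have weight $0$, so two more uses of case 2(b)
orient the rule. The left-hand sides of \eqref{r2} and \eqref{r4} have weights
$z+1$ and $z+3$. The non-variable subterms of their right-hand sides have
weights at most $z$ and $z+2$, respectively. So repeated use of case 2(a)
orients them. For \eqref{r3}, the subterm $\m{d}(z,\m{s}(y))$ has weight $z+2$
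and exceeds $\m{d}(z,y)$ by case 2(b). All other non-variable subterms of the
right-hand side have weight at most $z+1$. Hence $\m{d}(z,\m{s}(y))$ exceeds
the right-hand side by case 2(a), and case~1 orients the rule. Rules
\eqref{r5} and \eqref{r6} follow by case~1. In $\cQ_k$ all weights are $0$, so
there $>_\spo$ is the lexicographic path order with $\m{ack} \succ \m{s}$,
which orients $\cQ_k$.
\end{proof}

These interpretations belong to both the linear and the max/plus class
of~\cite{SH23a}. To state the lower bound we need to measure algebras. The
height of a value would be too coarse, since it is already infinite in
$\bN^2$ with the lexicographic order. We therefore count descending sequences
of terms of controlled size.

\begin{definition}
Let $\desc_\cA(n)$ be the supremum of all $m$ for which there are terms
$t_0 >_\cA t_1 >_\cA \dots >_\cA t_m$ with $|t_j| \leqslant 2^j n$ for all $j$.
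The algebra $\cA$ is \emph{$k$-steep} if there is a constant $c$ such that
$\desc_\cA(kn+c) \geqslant \Ack_k(n,\dots,n)$ for all $n$.
\end{definition}

\begin{lemma}
\label{lem:count}
Suppose that $\cQ_k \subseteq {\geqslant_\cA}$ and that some context $C$
satisfies $C[\m{s}(t)] >_\cA C[t]$ for all terms $t$. Then $\cA$ is $k$-steep.
\end{lemma}
\begin{proof}
Write $\overline{n}$ for the numeral $\m{s}^n(z)$. A \emph{stack} is a numeral
or a term $\m{ack}(\overline{n}_1,\dots,\overline{n}_{k-1},t)$ where $t$ is a
stack. Let $t$ be a stack that is not a numeral. Applying the appropriate
defining equation of $\Ack_k$ to the innermost $\m{ack}$ is an $\cE_k$-step
$t \to t'$. The term $t'$ is a stack that denotes the same number, and
$|t'| \leqslant 2|t|$. The corresponding rule of $\cQ_k$ produces an extra
$\m{s}$, which the last rule of $\cQ_k$ moves to the root. So
$t \to_{\cQ_k}^+ \m{s}(t')$, and hence
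$C[t] \geqslant_\cA C[\m{s}(t')] >_\cA C[t']$.

Starting from $t_0 = \m{ack}(\overline{n},\dots,\overline{n})$, we obtain a
$>_\cA$-descending sequence from $C[t_0]$ to $C[\overline{N}]$, where
$N = \Ack_k(n,\dots,n)$. It continues for $N$ more steps to $C[\overline{0}]$.
The size at most doubles in each step, and $|C[t_0]| = kn + c$ for a constant
$c$.
\end{proof}

The next lemma is the core of the argument. In the round of
Example~\ref{ex:round}, a recursive comparison could orient $a_z$ and $b_z$ in
only one direction. As a result, the algebra itself has to decrease.

\begin{lemma}
\label{lem:key}
Let $\cA$ guide $({\gtrsim},{\gg})$, and let $\gtrsim$ contain \eqref{r2},
\eqref{r3}, and $\cQ_k$. Suppose that there are a unary symbol $H$ and a term
$u$ such that
\[
H(\m{f}(s,t,b_u)) \gg H(\m{f}(s,t,a_u)) \quad \text{for all terms $s$ and $t$.}
\tag{$*$}
\]
Then $\cA$ is not total, and it is $k$-steep.
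\end{lemma}
\begin{proof}
Write $a$ and $b$ for $a_u$ and $b_u$, and let $w$ be a variable that does not
occur in $u$. By $(*)$ and \eqref{r2},
\[
H(\m{f}(a,w,b)) \gg H(\m{f}(a,w,a)) \gtrsim H(\m{f}(b,w,b)).
\]
So the first term exceeds each of the other two, and it differs from each in
just one argument of $\m{f}$. Applying (G2) at most twice to each comparison
shows the following.
\begin{enumerate}
\item[(i)] Either $b \gg a$, or $D[\m{f}(a,w,b)] >_\cA D[\m{f}(a,w,a)]$ for some
$D \in \{\Box, H(\Box)\}$.
\item[(ii)] Either $a \gg b$, or $D'[\m{f}(a,w,b)] >_\cA D'[\m{f}(b,w,b)]$ for
some $D' \in \{\Box, H(\Box)\}$.
\end{enumerate}
Fix any assignment, and let $[a]$ and $[b]$ be the values of $a$ and $b$. By
weak monotonicity, the second alternative of (i) excludes $[a] \geqslant [b]$,
and the second alternative of (ii) excludes $[b] \geqslant [a]$.

If $b \gg a$ then $[b] \geqslant [a]$ by (G1). So (ii) yields $a \gg b$, which
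is absurd. In the same way $a \gg b$ is impossible. Hence both second
alternatives hold. Thus $[a]$ and $[b]$ are incomparable, and $\cA$ is not
total.

Now put $C = D[\m{f}(a,\m{d}(u,\Box),b)]$ and let $t$ be any term. We substitute
$\m{d}(u,\m{s}(t))$ for $w$ in (i) and apply (G1) to \eqref{r2} and \eqref{r3}:
\[
C[\m{s}(t)] >_\cA D[\m{f}(a,\m{d}(u,\m{s}(t)),a)]
\geqslant_\cA D[\m{f}(b,\m{d}(u,\m{s}(t)),b)] \geqslant_\cA C[t].
\]
Since (G1) also gives $\cQ_k \subseteq {\geqslant_\cA}$, Lemma~\ref{lem:count}
applies.
\end{proof}

It remains to show that no proof avoids this situation. Let $(1^\sharp)$ be
rule \eqref{r1} with $\m{h}^\sharp$ in place of $\m{h}$. We call a problem
\emph{critical} if, up to an injective renaming of function symbols, it is
\begin{itemize}
\item a TRS that includes $\cR_k$, or
\item a pair $(\cP,\cR)$ where $\cP$ contains $(1^\sharp)$ and $\cR$ contains
\eqref{r2}--\eqref{r6} and $\cQ_k$.
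\end{itemize}

\begin{lemma}
\label{lem:critical}
A step applied to a critical problem produces a critical problem, or else it
uses a reduction pair all of whose guiding algebras are non-total and
$k$-steep.
\end{lemma}
\begin{proof}
We may assume that the renaming is the identity. We go through the steps of
Definition~\ref{def:proof}.
\begin{enumerate}
\item The pair $(1^\sharp)$ is a dependency pair of every TRS that contains
\eqref{r1}.

\item The instance $\m{h}^\sharp(\m{f}(a_z,w,a_z))$ of the right-hand side of
$(1^\sharp)$ rewrites by \eqref{r2} to $\m{h}^\sharp(\m{f}(b_z,w,b_z))$, an
instance of its left-hand side. So $(1^\sharp)$ has an edge to itself and lies
in one of the components returned.

\item The step is not applicable, because $\m{f}(v,w,a_z)$ is not a subterm of
$\m{f}(v,w,\m{p}(\m{i}(z),y))$.

\item The symbols $\m{f}$ and $\m{i}$ occur in the right-hand side of
$(1^\sharp)$, $\m{d}$ occurs in that of \eqref{r3}, $\m{ack}$ in that of
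\eqref{r4}, and $\m{s}$ in those of $\cQ_k$. So \eqref{r2}--\eqref{r6} and
$\cQ_k$ are usable.

\item Only a transformation of $(1^\sharp)$ matters. Narrowing is not
applicable to it, because $a_z$ is not linear. Since $\m{f}$ is the root of
both sides of \eqref{r2}, capping either side of $(1^\sharp)$ removes the whole
argument of $\m{h}^\sharp$. So both kinds of instantiation return a set that
contains $(1^\sharp)$, up to the names of variables.

\item The result is critical unless $(1^\sharp)$ is in $\gg$. In that case
$(*)$ holds for $H = \m{h}^\sharp$ and $u = z$. The argument of $\m{h}^\sharp$
is then not ignored, as otherwise the right-hand side of $(1^\sharp)$ would be
$\gtrsim$ its left-hand side. Hence \eqref{r2} and \eqref{r3} belong to
$\cU_\gtrsim(\cP,\cR)$, and so to $\gtrsim$. The round of
Example~\ref{ex:round} now yields
\[
\m{h}^\sharp(\m{f}(a_z,\m{d}(z,\m{s}(y)),b_z)) \gg
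\m{h}^\sharp(\m{f}(a_z,\m{d}(z,y),b_z)).
\]
So the second arguments of $\m{f}$ and of $\m{d}$ are not ignored either.
The occurrence of $\m{d}$ in the right-hand side of \eqref{r3} therefore puts
\eqref{r4} into $\cU_\gtrsim(\cP,\cR)$, and the occurrence of $\m{ack}$ in
\eqref{r4} does the same for $\cQ_k$. Thus $\cQ_k \subseteq {\gtrsim}$, and
Lemma~\ref{lem:key} applies.

\item The result is critical if nothing is deleted. Otherwise there are terms
$u \gg u'$. Let $H$ be $\m{h}$ or $\m{h}^\sharp$, according to the kind of the
problem. As $\gg$ is closed under contexts and \eqref{r1} or $(1^\sharp)$ is in
$\gtrsim$, all terms $s$ and $t$ satisfy
\[
H(\m{f}(s,t,b_u)) \gg H(\m{f}(s,t,\m{p}(\m{i}(u),u'))) \gtrsim H(\m{f}(s,t,a_u)).
\]
This gives $(*)$. All rules are in $\gtrsim$, so Lemma~\ref{lem:key} applies.

\item Let $e$ be a maximal element of $\cM$. Rules \eqref{r5} and \eqref{r6}
give $\m{i}_\cM(e) \geqslant e$ and $\m{s}_\cM(e) \geqslant e$, so both values
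equal $e$. The rule $\m{ack}(z,\dots,z,y) \to \m{s}(\m{s}(y))$ then gives
$\m{ack}_\cM(e,\dots,e) = e$. Assign $e_1 = \m{p}_\cM(e,e)$ to $v$, assign
$e_2 = \m{d}_\cM(e,e)$ to $w$, and assign $e$ to all other variables. Consider
the occurrences of symbols in $\cR_k$ and $(1^\sharp)$. All arguments of
$\m{i}$, $\m{s}$, $\m{ack}$, $\m{p}$, and $\m{d}$ have the value $e$. The
arguments of $\m{f}$ always have the values $(e_1,e_2,e_1)$, and the argument
of $\m{h}$ or $\m{h}^\sharp$ has the value $\m{f}_\cM(e_1,e_2,e_1)$. So all
occurrences of a symbol receive the same label. Under this assignment, labeling
is an injective renaming of symbols, and the labeled problem is critical.
\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}
\label{thm:lower}
Every proof of $\cR_k$ in the sense of Definition~\ref{def:proof} uses a
reduction pair all of whose guiding algebras are non-total and $k$-steep. In
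particular, if all reduction pairs of the proof are WPOs, one of them is a WPO
over a non-total $k$-steep algebra.
\end{theorem}
\begin{proof}
The root is critical and the tree is finite, so some critical node has no
critical child. Critical problems are not trivial, so a step is applied at this
node. Now use Lemmas~\ref{lem:critical} and~\ref{lem:guide}.
\end{proof}

The theorem excludes the usual interpretations. Say that an algebra $\cA$ has a
\emph{primitive recursive measure} if there are a number $d$ and a map $\mu$
from terms to $\bN^d$ such that $s >_\cA t$ implies $\mu(s) >^\lex \mu(t)$, and
the entries of $\mu(t)$ are bounded by a primitive recursive function of $|t|$.
For matrix interpretations~\cite{EWZ08} and arctic
interpretations~\cite{KW08}, let $\mu(t)$ be the first component of the value
of $t$ when all variables are mapped to one fixed vector. It is at most
exponential in $|t|$. For polynomial interpretations on $\bN^n$ with the
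componentwise order, take the sum of the components, which is at most doubly
exponential. For a lexicographic product of such algebras, concatenate the
measures.

\begin{corollary}
\label{cor:usual}
The ten-rule TRS $\cR_2$ has no proof in which each reduction pair is a WPO over
$\cA$, or $({\geqslant_\cA},{>_\cA})$, for some algebra $\cA$ that is total or
has a primitive recursive measure. The algebra may vary from step to step.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:guide}, it suffices to show that
an algebra with a primitive recursive measure $\mu$ is not $2$-steep. Let
$t_0 >_\cA \dots >_\cA t_m$ with $|t_j| \leqslant 2^j n \leqslant 2^{n+j}$. The
entries of $\mu(t_j)$ are below $g(n+j)$ for a fixed monotone primitive
recursive function $g$. There are no $i < j$ with
$\mu(t_i) \leqslant \mu(t_j)$ componentwise. For fixed $d$ and $g$, the length
of sequences in $\bN^d$ with these two properties is bounded by a primitive
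recursive function of $n$~\cite{FFSS11}. So $\desc_\cA$ has a primitive
recursive bound, whereas $\Ack_2(n,n)$ has none.
\end{proof}

\begin{corollary}
\label{cor:multiple}
For every multiply recursive function $g$ there is a $k$ such that every proof
of $\cR_k$ whose reduction pairs are WPOs uses a non-total algebra $\cA$ with
$\desc_\cA(n) > g(n)$ for infinitely many $n$.
\end{corollary}
\begin{proof}
Choose $k$ such that $\Ack_k(n,\dots,n) > \max\{g(j) \mid j \leqslant n^2\}$ for
all large $n$. A $k$-steep algebra satisfies $\desc_\cA(kn+c) > g(kn+c)$ for
some $c$ and all large $n$.
\end{proof}

\section{Simulating GWPOs by WPOs}
\label{sec:upper}

The previous section shows that a simulation must give up totality and every
fixed multiply recursive bound. We now show that nothing more is needed. We
add one component to the algebra, which interprets the path order. The
construction combines the view of semantic path orders as path orders on
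labeled terms~\cite{Z95} with Weiermann's idea of interpreting lexicographic
path orders by multiply recursive functions~\cite{W95}. The function $\Phi$
below follows the norm-based hierarchies of~\cite{BCW94}.

Let $B = \bN \times (\bN \setminus \{0\})$. On $B$ we take $\geqslant$
componentwise, and let $(a,b) > (a',b')$ hold if $a \geqslant a'$ and $b > b'$.

\begin{theorem}
\label{thm:upper}
Let $\cR$ be a finite TRS oriented by a GWPO whose algebra $\cA$ is on $\bN$
with the usual order. There is an algebra $\cB$ on $B$ with
$\cR \cup \DP(\cR) \subseteq {>_\cB}$. Hence $\cR$ has a proof by dependency
pairs and a single WPO over $\cB$. If the operations of $\cA$ are multiply
recursive, then so are those of $\cB$, and $\desc_\cB$ has a multiply recursive
bound.
\end{theorem}
\begin{proof}
Let $\hgt(t)$ be the height of $t$, where variables have height $0$ and
constants have height $1$. Let $K$ bound the heights of the right-hand sides of
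$\cR$, and let $m$ be the maximal arity. For $x \in \bN^{m+1}$ we define, by
recursion along the lexicographic order,
\begin{align*}
\Phi_0(x) &= \max(x) + 1, \\
\Phi_{j+1}(x) &= \max\bigl(\{\Phi_j(x)\} \cup
  \{\, \Phi(y)+1 \mid y <^\lex x \text{ and } \max(y) < \Phi_j(x) \,\}\bigr), \\
\Phi(x) &= \Phi_K(x).
\end{align*}
Clearly $\max(x) < \Phi_0(x) \leqslant \dots \leqslant \Phi_K(x)$. If
$x \leqslant x'$ componentwise then $x \leqslant^\lex x'$, and induction on $j$
gives $\Phi_j(x) \leqslant \Phi_j(x')$. So $\Phi$ is weakly monotone.

For an $n$-ary $f \in \cF$ and $\vec{a} = (a_1,\dots,a_n)$ put
\begin{align*}
\lambda_f(\vec{a}) &=
  |\cF| \cdot f^\sharp_\cA(\vec{a}) + |\{ g \in \cF \mid f \succ g \}|, \\
f_\cB((a_1,b_1),\dots,(a_n,b_n)) &=
  \bigl(f_\cA(\vec{a}),\ \Phi(\lambda_f(\vec{a}),b_1,\dots,b_n,0,\dots,0)\bigr).
\end{align*}
The operation $f^\sharp_\cB$ has the same second component and the first
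component $0$. All these operations are weakly monotone.

Fix an assignment into $B$. The first component of the value of an unmarked
term $t$ is its value in $\cA$. Let $\|t\|$ be the second component. For a
non-variable $t$, let $x_t \in \bN^{m+1}$ be the vector to which $\Phi$ is
applied at the root, so that $\|t\| = \Phi(x_t)$, and let $\lambda_t$ be its
first entry. By the choice of $\lambda_f$, the relation $s \sqsupseteq t$
implies $\lambda_s \geqslant \lambda_t$, and $s \sqsupset t$ implies
$\lambda_s > \lambda_t$.

We claim that $s >_\spo t$ and $\hgt(t) \leqslant K$ imply
$\|t\| < \Phi_{\hgt(t)}(x_s)$, and hence $\|t\| < \|s\|$. The proof is by
induction on $|s|+|t|$. In case~1 of Definition~\ref{def:gwpo} we have
$\|t\| \leqslant \|s_i\| < \Phi_0(x_s)$. In case~2 let $j = \hgt(t)-1$. By the
induction hypothesis, every argument $t_i$ of $t$ satisfies
$\|t_i\| < \Phi_j(x_s)$. Also $\lambda_t \leqslant \lambda_s < \Phi_0(x_s)$.
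So $\max(x_t) < \Phi_j(x_s)$. Moreover $x_t <^\lex x_s$. In case 2(a) this is
because $\lambda_t < \lambda_s$. In case 2(b) we have
$\lambda_t \leqslant \lambda_s$, and there are two possibilities. If
$s_i >_\spo t_i$ at the first position where the arguments differ, then
$\|s_i\| > \|t_i\|$ by the induction hypothesis. If the arguments of $t$ form a
proper prefix of those of $s$, then the next entry is $0$ in $x_t$ and positive
in $x_s$. The definition of $\Phi_{j+1}$ now gives
$\|t\| = \Phi(x_t) < \Phi_{j+1}(x_s)$, which proves the claim.

For $\ell \to r \in \cR$ we have $\ell \geqslant_\cA r$ and, by the claim,
$\|\ell\| > \|r\|$. So $\ell >_\cB r$. Every non-variable subterm $t$ of $r$
satisfies $\|t\| \leqslant \|r\|$, and so $\ell^\sharp >_\cB t^\sharp$. A WPO
over $\cB$ with the empty status for all symbols includes $>_\cB$. It therefore
deletes all dependency pairs in one step.

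For the last assertion, enumerate $\bN^{m+1}$ primitive recursively as
$y_0,y_1,\dots$ in the order of increasing maximum. Then $\max(y_q) < c$ if and
only if $q < c^{m+1}$. Put
\[
M(x,q) = \max\bigl(\{0\} \cup
  \{\, \Phi(y_i)+1 \mid i < q \text{ and } y_i <^\lex x \,\}\bigr).
\]
We have $\Phi_{j+1}(y) = \max\{\Phi_j(y),\, M(y,\Phi_j(y)^{m+1})\}$. So
$\Phi(y)$ is a fixed expression in primitive recursive functions and calls of
the form $M(y,\cdot)$. Furthermore $M(x,0) = 0$, and $M(x,q+1)$ is
$\max\{M(x,q),\Phi(y_q)+1\}$ if $y_q <^\lex x$ and $M(x,q)$ otherwise. This is a
nested recursion along the lexicographic order on $\bN^{m+2}$. Hence $M$ and
$\Phi$ are multiply recursive~\cite{P67,R84}, and so are the operations of
$\cB$ if those of $\cA$ are.

Let $G$ be a monotone multiply recursive function with $G(c) \geqslant c$ that
bounds both components of every operation of $\cB$ on arguments whose
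components are at most $c$. If all variables are mapped to $(0,1)$, the second
component of the value of $t$ is at most $G^{|t|}(1)$. It decreases in every
$>_\cB$-step. So $\desc_\cB(n) \leqslant G^n(1)$, and this bound is multiply
recursive.
\end{proof}

\begin{example}[continued from Example~\ref{ex:round}]
Apply the construction to the GWPO of Proposition~\ref{prop:oriented}. The
value of $a_z$ has a larger first component than that of $b_z$. It has a
smaller second component, because $b_z >_\spo a_z$. These are the incomparable
values predicted by Lemma~\ref{lem:key}.
\end{example}

Lemma~\ref{lem:count} also gives a lower bound for the opposite simulation. Let
\[
\cS_k = \cQ_k \cup \{\, \m{g}(\m{s}(x)) \to \m{g}(\m{c}(x,\m{s}(x))),\
\m{c}(x,y) \to x \,\}.
\]

\begin{proposition}
\label{prop:converse}
The TRS $\cS_k$ has a proof by dependency pairs and a single WPO over a max/plus
algebra. The algebra of every GWPO that orients $\cS_k$ is $k$-steep.
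\end{proposition}
\begin{proof}
Take $\pi(\m{c}) = [1]$ and the full left-to-right status for all other symbols.
Interpret every $f$ as $\max(\{0\} \cup \{x_i \mid i \in \pi(f)\})$. Let
$\m{ack}^\sharp \succ \m{ack} \succ \m{s} \succ \m{c}$ and
$\m{g}^\sharp \succ \m{c}^\sharp$. The resulting WPO acts as the lexicographic
path order after the second argument of $\m{c}$ is deleted. In particular
$\m{s}(x) >_\wpo \m{c}(x,\m{s}(x))$, and all rules and dependency pairs of
$\cS_k$ are oriented strictly.

Suppose that a GWPO with algebra $\cA$ orients $\cS_k$. Then
$\cS_k \subseteq {\geqslant_\cA}$ and
$\m{g}(\m{s}(x)) >_\spo \m{g}(\m{c}(x,\m{s}(x)))$. Cases 1 and 2(b) would make
$\m{s}(x)$ at least as large as a term that properly contains it, which is
impossible. So case 2(a) applies. As $\m{g} \succ \m{g}$ is false, we obtain
$\m{g}^\sharp(\m{s}(x)) >_\cA \m{g}^\sharp(\m{c}(x,\m{s}(x)))
\geqslant_\cA \m{g}^\sharp(x)$. Now apply Lemma~\ref{lem:count} with
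$C = \m{g}^\sharp(\Box)$.
\end{proof}

Max/plus algebras have primitive recursive measures, so they are not $2$-steep.
Thus $\cR_2$ and $\cS_2$ show that, over max/plus algebras, GWPOs and dependency
pairs with WPOs are incomparable in power.

\section{Future Work}
\label{sec:future}

We have bounded from both sides the algebras with which WPOs can simulate
linear and max/plus GWPOs in the framework of Definition~\ref{def:proof}. Two
directions remain.

\subparagraph*{Other techniques.}
Theorem~\ref{thm:lower} concerns that framework, and we have not run any
termination prover on $\cR_2$. The usual switch to innermost termination is not
available, because the left-hand side of \eqref{r1} contains the redex
$\m{i}(z)$ below the root. We have not analyzed uncurrying, the closure under
flat contexts that precedes root labeling, or lexicographic combinations of
reduction pairs~\cite{SH26c} in which a component is itself a path order.
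Labeling with quasi-models on $\bN$, automated in~\cite{KZ06}, is outside the
framework as well. It is essentially what Proposition~\ref{prop:oriented} does.

\subparagraph*{Partial statuses.}
It is conjectured in~\cite{SH23a} that GWPOs simulate dependency pair proofs by
WPOs once partial statuses are added to them. Proposition~\ref{prop:converse}
shows that over max/plus algebras some extension is necessary, but it does not
decide the conjecture. The reduction pairs of~\cite{SH26a,SH26b} provide such an
extension, and they need not satisfy (G2) for their underlying algebras. Lower
bounds for them will require a different argument.

\end{document}
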